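# SURPASSING THE STRATIFIED CEILING IN MULTI-DRAFT SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stratified proposals raise the acceptance ceiling of multi-draft speculative decoding without changing any slot's marginal, and they admit an exactly optimal near-linear verifier. We improve this result in acceptance, objective, and work. *Pivotal* proposals, adapted from survey sampling, couple the draws within blocks of $k$ strata. For every $k$, they keep the slot marginals and cover every token subset at least as often as Stratified. We construct an exact verifier that attains their optimal acceptance and simultaneously maximizes any given nonnegative continuation value. For $n$ candidates, $V$ tokens, and $k=O(\log n)$, it uses $O((V+n)\log(V+n)\log n)$ arithmetic operations, a factor $\log n$ below the Stratified bound. For $k=n$ and tokens in decreasing draft probability, the proposal law is Pareto optimal: no law with the same marginals gains on one target without losing on another. Its verifier takes $O(V\log V)$ operations for fixed $n$. The main tool is a maximum principle for electrical networks, which shows that greedy peeling finds the acceptance bottleneck exactly.

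## 1 INTRODUCTION

In speculative decoding, a small draft model proposes tokens and a verifier turns them into exact samples from a large target model (Leviathan et al., 2023; Chen et al., 2023). With several candidates per position, acceptance depends on their joint law as well as on the verifier (Sun et al., 2023). If each candidate must follow the draft distribution, how far can their dependence be improved while optimal verification stays tractable?

For independent and identically distributed (IID) candidates, Hu et al. (2025) compute the optimal acceptance, and Thomas & Pal (2026) approximate the optimal verifier. Anonymous (2026) attains the IID optimum exactly and then exceeds it with *Stratified*, which draws independently from equal portions of the draft mass. That work leaves open both the optimization of the proposal law and an equally fast verifier that accounts for continuation values.

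Stratified loses coverage when a token straddles two strata and both draw it. Take four slots, five equally likely draft tokens, and a target concentrated on the middle token. Optimal acceptance is about $0.59$ under IID proposals and $0.64$ under Stratified, although the marginals allow $0.80$. Coupling adjacent strata reaches $0.80$. Two difficulties remain: the coupling must not hurt any other target, and it destroys the independence on which the Stratified verifier rests. We resolve both.

**Our contributions.**

- **A guarantee beyond Stratified.** Pivotal proposals dominate Stratified on every subset, for every draft distribution and token order (Theorem 1).
- **Exact, value-aware attainment.** One verifier is optimal for both acceptance and continuation value. At logarithmic width, its work bound is below that of the Stratified verifier (Theorem 2).
- **Pareto optimality.** At full width and in decreasing draft order, no further improvement for all targets is possible (Theorem 3). We also determine the largest gain over Stratified (Proposition 4).

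## 2 VERIFICATION, COVERAGE, AND CONTINUATION VALUES

Let $p,q$ be the target and draft distributions on $[V]$. A proposal law $\mathcal Q$, chosen without seeing $p$, fills $n$ slots. Write $C$ for the set of proposed tokens. A verifier is *exact* if its output $Y$ has law $p$. For token values $v\ge0$, define

$$c_{\mathcal Q}(S)=\mathbb P(C\cap S\ne\varnothing),\qquad \Phi_{\mathcal Q}(p,v)=\max_{\text{exact verifiers}}\mathbb E[v_Y\mathbf 1\{Y\in C\}].$$

The optimal acceptance is $\alpha^*(p,\mathcal Q)=\Phi_{\mathcal Q}(p,\mathbf 1)$. We use three consequences of max-flow/min-cut (Hu et al., 2025; Anonymous, 2026, Lemma 5 and Proposition 22). First,

$$\alpha^*(p,\mathcal Q)=1-\max_S\{p(S)-c_{\mathcal Q}(S)\}.\tag{1}$$

Second, a probability vector $\rho$ is the law of an element selected from a nonempty random set with coverage $c$ if and only if $\rho(S)\le c(S)$ for all $S$. Third, increasing coverage pointwise cannot decrease $\Phi$.

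Given a token order, Stratified lays intervals of lengths $nq_i$ along $[0,n)$. It draws one independent uniform point from each unit stratum and shuffles the resulting tokens. Put

$$M=V+n,\qquad L=\lceil\log_2(M+1)\rceil,\qquad h=\lceil\log_2(n+1)\rceil.$$

Theorems 2–3 of Anonymous (2026) show that $c_{\rm strat}(S)\ge1-(1-q(S))^n$ and attain $\alpha^*(p,\mathcal Q_{\rm strat})$ with $O(MLh^2)$ work. As there, arithmetic operations, comparisons, and exact coins have unit cost.

## 3 BEYOND STRATIFIED THROUGH PIVOTAL PROPOSALS

Fix a token order and a *width* $k\in\{1,\dots,n\}$. Call token $i$ *heavy* if $nq_i\ge1$ and *light* otherwise. The law $\mathcal Q_k$ is built in three stages.

**Place the certain copies.** Put $\lfloor nq_i\rfloor$ copies of each token in the pool, leaving $m$ empty slots. Lay the positive remainders $nq_i-\lfloor nq_i\rfloor$ in order along $[0,m)$. Stratum $r$ is $[r-1,r)$. An interval with the integer $r$ in its interior is the *straddler* $g_r$. Its lengths to the left and right of $r$ are $a_r$ and $b_r$. If there is no straddler, set $a_r=b_r=0$. In all cases $a_r+b_r<1$.

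**Cut the strata into blocks.** Choose the smallest residue in $\{0,\dots,k-1\}$ whose class modulo $k$ minimizes the sum of $a_rb_r$ over its light straddlers. For each $r$ in this class, cut $g_r$ into two intervals carrying the same token, and reset $a_r=b_r=0$. For $k=n$, nothing is cut.

**Draw without repeating an interval.** Process $r=1,\dots,m$. If $g_{r-1}$ exists and stratum $r-1$ did not pick it, stratum $r$ picks it with probability $b_{r-1}/(1-a_{r-1})$. In all remaining cases, stratum $r$ picks one of its other intervals in proportion to its length inside the stratum. Finally, shuffle the $n$ slots uniformly, keeping a record of the picks.

Within a block, this is ordered pivotal sampling (Chromy, 1979; Deville & Tillé, 1998; Chauvet, 2012). To measure avoidable repetition, define

$$\operatorname{waste}(\mathcal Q)=\sum_i\big[\min(1,nq_i)-c_{\mathcal Q}(\{i\})\big].$$

**Theorem 1 (Pivotal coverage dominance).** *For every $q,n,k$ and token order, each slot of $\mathcal Q_k$ has marginal $q$, and*

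$$c_{\mathcal Q_k}(S)\ge c_{\rm strat}(S)\qquad\text{for all }S.$$

*Hence $\Phi_{\mathcal Q_k}(p,v)\ge\Phi_{\rm strat}(p,v)$ for all $p$ and $v\ge0$. Moreover, $\operatorname{waste}(\mathcal Q_k)\le\operatorname{waste}(\mathcal Q_{\rm strat})/k$ and $\operatorname{waste}(\mathcal Q_n)=0$.*

A target concentrated on $i$ has optimal acceptance $c(\{i\})$. Thus, whenever Stratified has positive waste, every width $k\ge2$ is strictly better on some target. Appendix A gives the proof.

## 4 ATTAINING THE PIVOTAL CEILING

**Theorem 2 (Exact value-aware verification).** *For rational $p,q$, rational $v\ge0$, and every width and token order, Algorithm 1 outputs $Y\sim p$ and attains both*

$$\mathbb P(Y\in C)=\alpha^*(p,\mathcal Q_k),\qquad \mathbb E[v_Y\mathbf 1\{Y\in C\}]=\Phi_{\mathcal Q_k}(p,v).$$

*Its total work, including preprocessing, is $O(M(Lh+Lk+k^2))$. In particular, the work is $O(MLh)$ for $k\le h$. All numbers have polynomial bit length, and an exact implementation with fair bits runs in expected polynomial time.*

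Together, Theorems 1–2 extend the known comparison to

$$\boxed{\alpha^*(p,q^{\otimes n})\le\alpha^*(p,\mathcal Q_{\rm strat})\le\alpha^*(p,\mathcal Q_k)=\alpha_{\rm Pivotal}.}$$

**The pool is a random spanning tree.** Make each stratum a vertex. A straddler joins two adjacent vertices, and any other interval joins its vertex to a common hub. With suitable weights, the picks form a weighted random spanning tree of this graph. Marginal changes in coverage are then given by effective resistances.

**Greedy peeling finds the bottleneck.** When edges are added to such a graph, the largest relative drop in effective resistance occurs at an added edge. This maximum principle lets us solve Equation (1) by repeatedly deleting the token with the largest ratio of target mass to marginal coverage. It also applies when some tokens are forced in or out (Appendix B).

**Tight constraints localize the selection.** When a coverage constraint is tight, the observed pool determines which side of it must supply the output. Within a block, one peeling pass creates a tight constraint that halves a stratum's remaining tokens. Across independent blocks, we adapt the representative compression of Anonymous (2026). Appendix C gives both constructions.

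**Algorithm 1** Pivotal proposals and exact verification

1. Before observing $p$, draw the pool from $\mathcal Q_k$.
2. Compute accepted masses $x^*\le p$ and a selector marginal $\rho\ge x^*$ (Lemma 8).
3. Select a candidate $Z\sim\rho$ from the observed pool (Lemmas 9–10).
4. Return $Z$ with probability $x^*_Z/\rho_Z$. Otherwise draw in proportion to $p-x^*$.

## 5 THE TARGET-OBLIVIOUS FRONTIER

Stratified improves on IID for all targets, and Pivotal improves on Stratified. At full width, this sequence cannot be continued.

**Theorem 3 (Pareto optimality).** *Suppose the heavy tokens precede the light tokens, as they do in decreasing draft order. Let $\mathcal Q'$ have $n$ slots, each with marginal $q$. If $\alpha^*(p,\mathcal Q')\ge\alpha^*(p,\mathcal Q_n)$ for every $p$, then $C$ has the same law under $\mathcal Q'$ and $\mathcal Q_n$.*

**Proposition 4 (Size of the gain).** *For every $n$ and $k$, the maximum of $\alpha^*(p,\mathcal Q_k)-\alpha^*(p,\mathcal Q_{\rm strat})$ over vocabularies, $p$, $q$, and token orders is $(1-1/n)^n$. No law with slot marginals $q$ gains more. For even $n$ and $q$ uniform on $n+1$ tokens, $\mathcal Q_n$ gains $(n/(2n+2))^2$ on some target, whatever the order.*

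The two gains tend to $1/e$ and $1/4$. Appendix D proves both statements.

## 6 RELATED WORK

**Optimal verification.** We use the selector-and-correction structure of Khisti et al. (2025). The closest predecessor is Anonymous (2026), whose shared-token splitting and representative compression underlie Lemma 10. The relabeling in Lemma 9 is a two-point form of its moment transfer. QuotaAccept is optimal among sequential verifiers of IID candidates, so the IID ceiling bounds it (Chen et al., 2026). Greedy proposals (Hu et al., 2025; Weng et al., 2026) and Gumbel proposals without replacement (Yi et al., 2026) change the slot marginals and lie outside our comparison.

**Pivotal sampling.** The design is classical. Chauvet (2012; 2019) proves that its standard forms agree, and Srinivasan (2001) introduced it as a rounding scheme. Chauvet & Ruiz-Gazen (2016) compare its variance with that of IID sampling. Loonis & Mary (2015) study determinantal designs, a class that includes spanning-tree laws. Our contributions concerning this design are the comparison with Stratified, its Pareto optimality for acceptance, and the optimal verifier.

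**Peeling and polymatroids.** Greedy peeling is an approximation method for densest-subset problems (Charikar, 2000; Chekuri et al., 2022). For independent sources with disjoint labels, auction theory already shows that one chain of constraints decides feasibility (Cai et al., 2011; Andreyanov et al., 2026). Lemma 7 gives such a chain for dependent and overlapping strata. We also use the polymatroid greedy algorithm (Edmonds, 1970), nested parametric optimizers (Topkis, 1978), principal partitions (Fujishige, 2005), and randomized pipage rounding (Calinescu et al., 2011).

## 7 LIMITATIONS

Our work bound covers preparation and one output, as needed when $p$ changes at every position. The Stratified verifier also offers polylogarithmic parallel span and a cheaply reusable plan. We claim neither. The Pareto-optimal law costs $O(Mn(L+n))$, which exceeds the Stratified bound for large $n$. Continuation values are taken as given.

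We report no experiments. In the main comparison of Anonymous (2026), Stratified is within 0.07–0.25 percentage points of the target-aware upper bound. This also limits our average acceptance gain on those model states.

## 8 CONCLUSION

Pivotal proposals match or exceed Stratified for every target and admit exact, value-optimal verification. Logarithmic width also lowers the work bound. Full width, in decreasing draft order, gives a law that no other law with the same marginals dominates.

## A COVERAGE DOMINANCE

**Proof outline.** To prove Theorem 1, we bound the probability of missing a set $S$. Extracting the certain copies cannot increase this probability, and neither can coupling the remaining strata.

**Step 1: check the marginals.** Suppose stratum $r-1$ picks $g_{r-1}$ with probability $a_{r-1}$. Then stratum $r$ picks it with probability $b_{r-1}$, and picks each other interval with probability equal to its length in the stratum. By induction this holds for all $r$. Token $i$ therefore has expected count $nq_i$, and shuffling gives each slot marginal $q$.

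**Step 2: remove the certain copies.** If $S$ contains a heavy token, then $c_{\mathcal Q_k}(S)=1$. Assume it contains none. Pass from the Stratified layout to the remainder layout by deleting one unit segment of a heavy token at a time. A deletion either removes a stratum disjoint from $S$, or merges two strata with $S$-masses $s,s'$ into one with mass $s+s'$. Since $(1-s)(1-s')\ge1-s-s'$,

$$1-c_{\rm strat}(S)\ge\prod_{r=1}^m t_r,\tag{2}$$

where $t_r$ is the mass outside $S$ in remainder stratum $r$.

**Step 3: compare two conditional probabilities.** Use the intervals after cutting. Let $y_r=0$ if $g_r$ exists and carries a token of $S$, and let $y_r=1$ otherwise. Let $\xi_r$ be the mass outside $S$ among the non-straddlers of stratum $r$. Let $F_r$ be the event that the first $r$ picks miss $S$. Define

$$u_r=\mathbb P(F_r\mid\text{stratum }r\text{ does not pick }g_r),$$
$$\nu_{r+1}=\mathbb P(F_r\mid\text{stratum }r+1\text{ does not pick }g_r),$$

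with $u_0=\nu_1=1$. The sampling rule gives

$$(1-a_r)u_r=b_{r-1}y_{r-1}u_{r-1}+\xi_r\nu_r,\tag{3}$$
$$(1-b_r)\nu_{r+1}=(1-a_r-b_r)u_r+a_ry_r\nu_r.\tag{4}$$

We claim that $y_ru_r\le\nu_{r+1}$. This holds for $r=0$. If it holds for $r-1$, then (3) and $b_{r-1}+\xi_r\le1-a_r$ give $u_r\le\nu_r$. Equation (4) now proves the claim when $y_r=1$, and it is trivial when $y_r=0$.

Thus $u_r\le\nu_{r+1}$ when $y_r=1$. When $y_r=0$, Equation (4) gives $u_r\ge\nu_{r+1}$.

**Step 4: multiply over strata.** Write $t_{r+1}=b_ry_r+(1-b_r)\zeta$, where $\zeta\in[0,1]$. Conditioning on whether stratum $r+1$ picks $g_r$ gives

$$\mathbb P(F_r)=b_ru_r+(1-b_r)\nu_{r+1},\qquad \mathbb P(F_{r+1})=b_ry_ru_r+(1-b_r)\zeta\nu_{r+1}.$$

By Step 3,

$$\mathbb P(F_{r+1})-t_{r+1}\mathbb P(F_r)=b_r(1-b_r)(y_r-\zeta)(u_r-\nu_{r+1})\le0.$$

Hence $\mathbb P(F_m)\le\prod_r t_r$, and (2) proves dominance.

**Step 5: count the waste.** Heavy tokens are always present, and uncut light tokens are never repeated. The two halves of a cut light token are picked independently, so it contributes the product of their lengths to the waste. The choice of residue and dominance at width one give

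$$k\operatorname{waste}(\mathcal Q_k)\le\operatorname{waste}(\mathcal Q_1)\le\operatorname{waste}(\mathcal Q_{\rm strat}).$$

At width $n$ there are no cuts, so the waste is zero. □

## B THE MAXIMUM PRINCIPLE AND EXACT PEELING

**Proof outline.** We represent the pool by a spanning tree, compare effective resistances in nested subgraphs, and derive the optimization routine used throughout the verifier.

### B.1 THE SPANNING-TREE REPRESENTATION

A *fan* is a connected graph on a hub and vertices $1,\dots,N$, with positive edge weights $w$. A *spoke* joins a vertex to the hub, and parallel spokes are allowed. Each gap $(r,r+1)$ carries exactly one of the following:

- one *rim*, an edge joining $r$ to $r+1$;
- one *pair*, consisting of a designated spoke at $r$ and one at $r+1$;
- nothing.

Pairs are disjoint. The set $\mathcal E$ of *elements* consists of the pairs and all remaining edges. A *block* is a maximal run of vertices joined by rims.

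Draw a spanning tree with probability proportional to the product of its weights. Its parts in different blocks are independent. Let $\tau$ be the set of elements having an edge in the tree, and put

$$G(U)=\mathbb P(\tau\subseteq U).$$

The function $G$ is monotone and supermodular, because each indicator $\mathbf 1\{\tau\subseteq U\}$ is.

**Lemma 5 (Fan representation).** *The pool of $\mathcal Q_k$ is described by a fan with $N\le n$, at most $M$ elements, and blocks of at most $k$ vertices. Each light token with $q_i>0$ is one element. Each heavy token has one element that always lies in $\tau$, and possibly another for its remainder. The fan can be built in $O(M)$ operations.*

*Proof.* Use the strata as vertices, uncut straddlers as rims, cut straddlers as pairs, and other intervals as spokes. For each heavy token, append a vertex with a single spoke.

Choices of one incident edge per vertex, with no rim chosen twice, correspond bijectively to spanning trees oriented toward the hub. The probability of such a choice is the product of the picked lengths, times one factor per rim. That factor is

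$$\frac1{1-b_r},\qquad\frac1{1-a_r},\qquad\text{or}\qquad\frac{1-a_r-b_r}{(1-a_r)(1-b_r)},$$

according as $g_r$ is picked by stratum $r$, by stratum $r+1$, or by neither. Divide by the third factor. The probability is then proportional to the product of picked lengths, with $a_r,b_r$ replaced by

$$\hat a_r=\frac{a_r(1-a_r)}{1-a_r-b_r},\qquad\hat b_r=\frac{b_r(1-b_r)}{1-a_r-b_r}.$$

Multiplying all these lengths at vertex $r$ by $\eta_r>0$ leaves the law unchanged. Choose the multipliers from left to right so that $\eta_r\hat a_r=\eta_{r+1}\hat b_r$ at each rim. Every edge then has a single weight. □

### B.2 THE MAXIMUM PRINCIPLE

For $G(U)>0$, define

$$\delta_e(U)=\frac{|G(U\triangle\{e\})-G(U)|}{G(U)}.$$

The edges of $U$ form a connected network with conductances $w$. For a single edge $e$, present or absent, Kirchhoff's formula gives $\delta_e(U)=w_eR_e(U)$. Here $R_e(U)$ is the effective resistance between the endpoints of $e$ (Lyons & Peres, 2016, Chapter 4).

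Suppose the two spokes of a pair have values $\alpha,\beta$ under this formula. Independence of blocks gives $\delta=\alpha+\beta-\alpha\beta$ if the pair is in $U$, and $\delta=\alpha+\beta+\alpha\beta$ otherwise. All these quantities are positive.

**Lemma 6 (Maximum principle).** *Let $U\subsetneq T$ and $G(U)>0$. Among elements $e\in T$, the gain $\delta_e(U)/\delta_e(T)$ is maximized by an element of $T\setminus U$.*

*Proof.* Call elements of $U$ old and elements of $T\setminus U$ new.

**Step 1: reduce the network.** Write the effective conductance from $r$ to the hub as $\kappa_r=\ell_r+s_r+d_r$. Here $s_r$ is the total weight of the present unpaired spokes, and $\ell_r,d_r$ are the contributions of the left and right gaps. A present pair contributes its spoke's weight. A gap with no present element contributes zero.

At a gap $(r,r+1)$ with a rim of weight $w$, put

$$P=\ell_r+s_r,\qquad Q=s_{r+1}+d_{r+1},\qquad D=PQ+w(P+Q).$$

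If the rim is present, the series and parallel laws give

$$d_r=\frac{wQ}{Q+w},\quad \ell_{r+1}=\frac{wP}{P+w},\quad \kappa_r=\frac D{Q+w},\quad \kappa_{r+1}=\frac D{P+w},\quad R_{\rm rim}=\frac{P+Q}D.\tag{5}$$

Unprimed quantities refer to $U$, primed quantities to $T$, and $\Delta$ denotes the increase from $U$ to $T$. All conductance increases are nonnegative. Put $\gamma_r=\kappa'_r/\kappa_r$ and $\Gamma=\max_r\gamma_r$. A new edge strictly raises $\kappa$ at its non-hub endpoints, so $\Gamma>1$.

**Step 2: old elements have gain at most $\Gamma$.** A spoke at $r$ has gain $\gamma_r$. For a rim,

$$\frac{\Delta P+\Delta Q}{P+Q}\ge\min\left\{\frac{\Delta P}{P+w},\frac{\Delta Q}{Q+w}\right\},$$

so (5) bounds its gain by $\max(\gamma_r,\gamma_{r+1})$. For a pair, $\alpha+\beta-\alpha\beta$ is nondecreasing in each variable on $[0,1]^2$. Therefore $\delta'\ge(\alpha+\beta)/\Gamma-\alpha\beta/\Gamma^2\ge\delta/\Gamma$.

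**Step 3: some new element has gain at least $\Gamma$.** This is immediate if a vertex with $\gamma_r=\Gamma$ has a new unpaired spoke. Assume that $\Delta s_r=0$ at all such vertices. After reflecting the fan if necessary, one of them has $\Delta d_r\ge\Delta\ell_r$. Choose the largest such $r$.

Since $\Gamma>1$, we have $\Delta d_r>0$. The gap $(r,r+1)$ must therefore carry an old rim, a new rim, or a new pair.

*Old rim.* By (5),

$$\Delta P\le\Delta d_r=\frac{w^2\Delta Q}{(Q+w)(Q'+w)}\le\frac{w\Delta Q}{Q+w}.$$

Hence $\Delta P/(P+w)\le\Delta Q/(Q+w)$, which means $\gamma_{r+1}\ge\gamma_r$. So $\gamma_{r+1}=\Gamma$ and $\Delta s_{r+1}=0$. But then $\Delta d_{r+1}=\Delta Q\ge\Delta P\ge\Delta\ell_{r+1}$, contradicting the choice of $r$.

*New rim.* Here $P=\kappa_r>0$, $Q=\kappa_{r+1}>0$, and $\Delta P\le\Delta d_r\le w$. Also $\Gamma=D'/(P(Q'+w))$. Using $Q\le Q'$, the rim's gain is

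$$\left(\frac1P+\frac1Q\right)\frac{D'}{P'+Q'}\ge\Gamma\,\frac{(P+Q')(Q'+w)}{Q'(P'+Q')}\ge\Gamma.$$

The last inequality holds because the numerator exceeds the denominator by $w(P+Q')-Q'\Delta P\ge0$.

*New pair.* Let $\alpha=\Delta d_r/\kappa_r$ and $\beta$ be its spoke values in $U$. Then $\Gamma\le1+2\alpha$, $\alpha'=\alpha/\Gamma$, and $\beta'\le\beta/(1+\beta)$. Thus $\delta'\le(\beta+\alpha/\Gamma)/(1+\beta)$, and the pair's gain is at least

$$\Gamma\,\frac{(1+\beta)(\alpha+\beta+\alpha\beta)}{\alpha+\Gamma\beta}\ge\Gamma\,\frac{\alpha+(1+2\alpha)\beta}{\alpha+\Gamma\beta}\ge\Gamma.\qquad\square$$

### B.3 EXACT PEELING

Let $A\subseteq B\subseteq\mathcal E$, and give the *free* elements $B\setminus A$ masses $x\ge0$. A *pass* starts from $T=B$. While $T\ne A$ and $G(T)>0$, it deletes a free element maximizing $x_e/\delta_e(T)$. Its *chain* consists of the visited sets together with $A$.

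**Lemma 7 (Exact peeling).** *For every $\lambda>0$, the chain contains a maximizer of $G(U)-\lambda x(U\setminus A)$ over $A\subseteq U\subseteq B$.*

*Suppose we are given $G(B)$, the spoke totals and gap elements of $B$ in blocks meeting $B\setminus A$, and each vertex's free unpaired spokes sorted by $x_e/w_e$. If blocks have at most $k$ vertices, the pass costs $O((|B\setminus A|+1)(k+\log N))$.*

*Proof.* Take an inclusion-maximal maximizer $U$. If $G(U)=0$, then $A$ is also a maximizer. Otherwise, optimality and maximality give

$$\lambda x_e\le G(U)\delta_e(U)\quad(e\in U\setminus A),\qquad \lambda x_f>G(U)\delta_f(U)\quad(f\in B\setminus U).$$

Suppose the current set satisfies $T\supsetneq U$. Lemma 6 supplies $f\in T\setminus U$ such that, for every $e\in U\setminus A$,

$$\frac{\lambda x_f}{\delta_f(T)}>G(U)\frac{\delta_f(U)}{\delta_f(T)}\ge G(U)\frac{\delta_e(U)}{\delta_e(T)}\ge\frac{\lambda x_e}{\delta_e(T)}.$$

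The next deletion is therefore outside $U$, and the pass eventually visits $U$.

Among the free unpaired spokes at a vertex, only the one with largest $x_e/w_e$ needs to be considered. Keep a heap containing each free pair and each block's best other free element. A deletion changes at most two blocks. The recurrences (5) update their conductances in $O(k)$ operations, and only $O(1)$ heap entries change. Finally, $G(T\setminus\{e\})=G(T)(1-\delta_e(T))$. The chain is stored as its deletion order. □

The data for any $B$ can also be computed from scratch in linear time after sorting, since $G(B)$ is a ratio of tridiagonal determinants.

## C THE EXACT VERIFIER

**Proof outline.** We first compute a value-optimal marginal. We then realize prescribed marginals inside a block and across blocks. Residual correction completes Theorem 2.

### C.1 A VALUE-OPTIMAL MARGINAL

Assign each token's target mass and value to its element. For a heavy token, use the always-present element, and give its remainder mass and value zero. Tokens with $q_i=0$ have no element. Define the polymatroid

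$$\mathcal P=\{x\ge0:\ x(S)\le1-G(\mathcal E\setminus S)\text{ for all }S\}.$$

For any exact verifier, the accepted masses $\mathbb P(Y=i,\,i\in C)$ form a vector $x\in\mathcal P$ with $x\le p$. Indeed, a set containing an always-present element has coverage one, and accepting a light token requires its element to lie in $\tau$.

**Lemma 8 (Optimal masses).** *In $O(ML(k+h))$ operations one can compute $x^*\le\rho$ in $\mathcal P$ such that $\rho(\mathcal E)=1$ and $x^*$ maximizes both $x(\mathcal E)$ and $v^\top x$ over $\{x\in\mathcal P:x\le p\}$.*

*Proof.* **Step 1: raise one cap at a time.** For $y\ge0$, all maximal vectors of $\{x\in\mathcal P:x\le y\}$ have the same total (Edmonds, 1970), namely

$$\operatorname{rk}(y)=1-\max_U\{G(U)-y(U)\}.$$

Let $K=|\mathcal E|$. Starting from $y^0=0$, raise the coordinates to $p_e$ in nonincreasing order of value. Then raise them to one in any order. This defines $y^0\le\dots\le y^{2K}$.

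A maximal vector under $y^{t-1}$ can grow under $y^t$ only in the coordinate just raised. Increasing that coordinate by $\operatorname{rk}(y^t)-\operatorname{rk}(y^{t-1})$ therefore gives a maximal vector under $y^t$. Let $x^*$ and $\rho$ be the vectors at times $K$ and $2K$. Then $\rho(\mathcal E)=\operatorname{rk}(\mathbf 1)=1$.

For $t\le K$, every feasible $x\le p$ has mass at most $\operatorname{rk}(y^t)$ on the first $t$ elements, and $x^*$ has exactly this mass. Summation by parts proves both optimality claims.

**Step 2: compute all ranks.** Put $H_t=G-y^t$. For $s\le t$, supermodularity gives

$$H_s(U\cup U')+H_t(U\cap U')\ge H_s(U)+H_t(U').$$

So if $U$ maximizes $H_s$ and $U'$ maximizes $H_t$, their union maximizes $H_s$ and their intersection maximizes $H_t$. Applying this twice shows that, for $s<t<s'$, some maximizer of $H_t$ lies between any nested maximizers $U_{s'}\subseteq U_s$.

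Start with $U_0=\mathcal E$ and $U_{2K}=\varnothing$. Find a maximizer at the middle time by one pass, and recurse on both halves. The free sets at each of the $O(L)$ depths are disjoint. A child inherits the data required by Lemma 7 at cost $O(k)$ per free element of its parent. Each element has only three possible caps, so we sort their ratios once and filter the lists down the recursion.

The total cost is $O(ML(k+h))$. One scan of the nested sets $U_t$ then gives all ranks. □

### C.2 SELECTION INSIDE A BLOCK

A *task* consists of a fan, sets $A\subseteq B$, and demands $x$ on $B\setminus A$ satisfying

$$\sigma(U):=x(U\setminus A)-G(U)+G(A)\ge0\quad(A\subseteq U\subseteq B),\qquad\sigma(B)=0.\tag{6}$$

These conditions imply $x\ge0$. The task's event is $\Omega=\{\tau\subseteq B,\ \tau\not\subseteq A\}$. To *solve* the task is to output, on $\Omega$, an element of $\tau\setminus A$ so that $\mathbb P(\Omega,\text{ output }e)=x_e$. By the selector characterization in Section 2, (6) is necessary and sufficient for a solution to exist. Selecting $Z\sim\rho$ is the task $(\varnothing,\mathcal E,\rho)$.

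If $\sigma(U)=0$, we can *split* at $U$. The restrictions of $x$ define tasks on $(A,U)$ and $(U,B)$, whose events partition $\Omega$. Only the task whose event occurred needs to be executed.

**Lemma 9 (Selection by bisection).** *A task on a fan with $N$ vertices, $K$ edges, and no pairs can be solved in $O(K\log K+N^2K)$ operations.*

*Proof.* With one free edge, return it. Otherwise we use the following reductions, each of which decreases the number of free edges.

**Step 1: find a constraint at the median.** Suppose a vertex has free spokes $e_1,\dots,e_d$, with $d\ge2$, sorted by nondecreasing $t_i=x_{e_i}/w_{e_i}$. Let $W_i,X_i$ be the prefix sums of their weights and demands.

For $A\subseteq U\subseteq B\setminus\{e_1,\dots,e_d\}$, let $G(U;u)$ be the value of $G$ after adding spoke weight $u$ at this vertex, with the normalizing constant fixed. It is affine in $u$. Hence

$$\Psi(u)=\max_U\{G(U;u)-G(A)-x(U\setminus A)\}$$

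is convex. The inequalities in (6) say exactly that $x(I)\ge\Psi(w(I))$ for every subset $I$ of these spokes.

Put $j=\lfloor d/2\rfloor$. One pass, with $e_1,\dots,e_j$ forced in and $e_{j+1},\dots,e_d$ forced out, computes $\Psi(W_j)$ and a maximizer $U^\circ$. If $\Psi(W_j)=X_j$, split at $U^\circ\cup\{e_1,\dots,e_j\}$.

**Step 2: otherwise make that constraint tight.** Let $\Lambda$ be the lower convex hull of the points $(W_i,X_i)$, $0\le i\le d$, and the new point $(W_j,\Psi(W_j))$. Convexity of $\Psi$ gives $\Lambda\ge\Psi$. The new point is a hull vertex. Let its neighbors have indices $i_-<j<i_+$, and let the adjacent slopes be $t^-<t^+$. Since $\Lambda$ lies below the original convex polygon and meets it at those neighbors,

$$t^-\le t_i\le t^+\qquad(i_-<i\le i_+).$$

Replace the spokes in this range by two spokes $e^-,e^+$. Give them weights $w^-=W_j-W_{i_-}$ and $w^+=W_{i_+}-W_j$, and demands $t^-w^-$ and $t^+w^+$. Total weight and total demand are unchanged.

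The weights and demands at the vertex are now the increments of $\Lambda$. Every subset $I$ therefore satisfies $x(I)\ge\Lambda(w(I))\ge\Psi(w(I))$, so we have a new task. In it, $U^\circ$ together with the spokes up to $e^-$ has zero slack. Split there. Each side has at most $\lceil d/2\rceil$ free spokes at this vertex.

**Step 3: transfer the solution back.** If the observed tree contains a replaced spoke $e_i$, relabel it $e^+$ with probability

$$\theta_i=\frac{t_i-t^-}{t^+-t^-},$$

and $e^-$ otherwise. Conservation of weight and demand gives $\sum_iw_{e_i}\theta_i=w^+$. The relabeled tree thus has the law of the new fan.

Solve the new task using only the relabeled tree and fresh coins. If it outputs $e^\pm$, return the original spoke. Given a relabeled tree containing $e^+$, that spoke is $e_i$ with probability $w_{e_i}\theta_i/w^+$, and similarly for $e^-$. Its output mass is therefore

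$$t^+w_{e_i}\theta_i+t^-w_{e_i}(1-\theta_i)=x_{e_i}.$$

**Step 4: finish by pipage rounding.** Once each vertex has at most one free spoke, fewer than $2N$ edges are free. Choose two of them, $e$ and $f$. Two passes compute

$$\varepsilon^+=\min_{f\in U,\ e\notin U}\sigma(U),\qquad\varepsilon^-=\min_{e\in U,\ f\notin U}\sigma(U).$$

If either is zero, split at its minimizer. Otherwise move demand $\varepsilon^+$ from $f$ to $e$ with probability $\varepsilon^-/(\varepsilon^++\varepsilon^-)$, and move $\varepsilon^-$ from $e$ to $f$ with the remaining probability. Both outcomes satisfy (6) and have a tight set separating $e$ from $f$, at which we split. The coin is independent of the tree and the expected demands are unchanged, so this solves the original task.

**Step 5: count the work.** Sort once; the reductions preserve the order. Apply Steps 1–3 in sweeps over the vertices. After $s$ sweeps, at most $K2^{-s}+2N$ edges are free, so a bisection costs $O(NK2^{-s}+N^2)$. There are at most $N$ bisections per sweep and at most $K$ overall. Their total cost is $O(N^2K)$. Step 4 costs $O(N^3)$ in total, and $N\le K$. □

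### C.3 SELECTION ACROSS BLOCKS

**Lemma 10 (Recursive selection).** *A task on the fan of Lemma 5 can be solved in $O(Mh(L+k)+Mk^2)$ operations.*

*Proof.* For a single block, use Lemma 9. Otherwise choose a gap that divides the blocks as evenly as possible.

**Step 1: separate the sides.** If the gap carries a pair $g$, treat its spokes as separate elements $g_1,g_2$. If $g$ is not free, both inherit its status. If it is free, give them demands $t$ and $x_g-t$.

Some $t$ satisfies (6), because a solution of the original task can name a present spoke whenever it outputs $g$. Sets containing only $g_1$ bound $t$ from below, sets containing only $g_2$ bound it from above, and other sets do not involve $t$. The largest lower bound is therefore feasible. One pass, with $g_1$ forced in and $g_2$ forced out, computes it.

Next move all zero-demand free elements into $A$. By (6), this leaves $G(A)$ unchanged and discards only a null event. We now have independent sides $i=1,2$, with $G(U_1\cup U_2)=G_1(U_1)G_2(U_2)$.

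**Step 2: choose a representative on each side.** Run a pass on $(A_i,B_i)$. Take the upper concave hull of the points $(x(U\setminus A_i),G_i(U))$ along its chain. Write the sets at its vertices as

$$A_i=T_0\subset\dots\subset T_s=B_i,$$

with slopes $\lambda_1>\dots>\lambda_s$. These slopes are positive: otherwise, deleting $T_s\setminus T_{s-1}$ from $B$ would give negative slack.

Set $\beta_e=\lambda_jx_e$ on $T_j\setminus T_{j-1}$. By Lemma 7, both $T_{j-1}$ and $T_j$ maximize $G_i(U)-\lambda_jx(U\setminus A_i)$. Hence $(T_{j-1},T_j,\beta)$ is a task on side $i$.

Define $Z_i=\mathsf{low}$ if $\tau_i\subseteq A_i$, and $Z_i=\mathsf{out}$ if $\tau_i\not\subseteq B_i$. Otherwise the event of exactly one of these tasks occurred. Solve that task recursively and let $Z_i$ be its output. The law of $Z_i$ has masses $G_i(A_i)$, $1-G_i(B_i)$, and $\beta_e$, respectively. With independent coins, $Z_1$ and $Z_2$ are independent.

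**Step 3: select between the representatives.** The representatives form the random spanning tree of a two-vertex fan without a rim, whose spoke weights are these masses. Omit zero-weight spokes. Force $\mathsf{low}$ in and $\mathsf{out}$ out, and keep the demands $x$. The slack at free subsets $I_1,I_2$ is

$$x(I_1)+x(I_2)+G(A)-\prod_{i=1}^2\big(G_i(A_i)+\beta(I_i)\big).$$

For fixed $I_2$, the part depending on $I_1$ is $x(I_1)-\mu\beta(I_1)$ for some $\mu\ge0$. Since the slopes decrease, it is minimized by a set $T_j\setminus A_1$. The same argument then applies to $I_2$.

At such sets, $G_i(A_i)+\beta(T_j\setminus A_i)=G_i(T_j)$. The displayed slack thus equals the original slack, which is nonnegative and vanishes at $B$. So this is a task, and Lemma 9 with $N=2$ solves it. Its event is $\Omega$, and its output lies in $\tau$. Identifying $g_1,g_2$ with $g$ solves the original task.

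**Step 4: count the work.** There are $O(h)$ depths, each involving $O(M)$ edges in total. Sorting, passes, hulls, and two-vertex selections cost $O(M(L+k))$ per depth. The single blocks cost $O(ML+Mk^2)$ together. □

### C.4 FINAL EXACTNESS AND BIT LENGTHS

*Proof of Theorem 2.* Algorithm 1 retains element $e$ with probability $x_e^*$. View $x^*$ as a vector on tokens, equal to zero outside the draft support. Rejection has probability $\sum_i(p_i-x_i^*)$, so the residual draw adds exactly $p-x^*$ and $Y\sim p$. The accepted masses are at least $x^*$, and Lemma 8 gives both optimality claims. Lemmas 8 and 10 give the work bound, using $h\le L$.

For bit lengths, scale the weights of Lemma 5 to integers of polynomial length. Let $\mathcal Z$ be the total weight of all spanning trees. It has polynomial length, and every value of $G$ on any union of blocks lies in $\mathcal Z^{-1}\mathbb Z$. Thus $x^*$ and $\rho$ have a common denominator of polynomial length.

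Suppose a task in Lemma 10 has common demand denominator $D$. After Step 1, $D\mathcal Z$ is a common denominator. A child task has demands

$$\beta_e=\big(G_i(T_j)-G_i(T_{j-1})\big)\frac{x_e}{x(T_j\setminus T_{j-1})}$$

for a single $j$. Since total demand is at most one, these have a common denominator at most $D\mathcal Z^2$. Bit lengths therefore grow additively with depth, and every call to Lemma 9 has polynomial-size input.

Within Lemma 9, weights remain sums of input weights. Demands remain in $[0,1]$ and are integer combinations of input demands and values of $G$. Conductances are ratios of weighted forest counts. All other quantities are constant-size rational expressions in these numbers and their sums. Finally, a rational coin can be sampled exactly by comparing its binary expansion with fair bits, using at most two bits in expectation. □

## D THE FRONTIER

### D.1 PROOF OF THEOREM 3

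**Step 1: recover coverage from acceptance.** Use primes for $\mathcal Q'$ and no primes for $\mathcal Q_n$. Fix $S$. Under $\mathcal Q_n$, select a candidate, choosing one in $S$ whenever possible, and let $p$ be its law. Then $p(S)=c(S)$ and $\alpha^*(p,\mathcal Q_n)=1$. The hypothesis and (1) give $c'(S)\ge c(S)$.

The slot marginals imply $c'(\{i\})\le\min(1,nq_i)=c(\{i\})$, so singleton coverages agree. Heavy tokens are therefore always present under both laws. The set $J$ of light candidates satisfies

$$\mathbb E'|J|=\mathbb E|J|,\qquad \mathbb P'(J\subseteq T)\le\mathbb P(J\subseteq T)\tag{7}$$

for every set $T$ of light tokens.

**Step 2: identify the law of $J$.** Heavy remainders precede light ones, so at most one stratum contains both kinds. No interval is picked twice. Hence $|J|\in\{j,j+1\}$ under $\mathcal Q_n$ for some integer $j\ge0$.

By (7), $|J|\ge j$ under $\mathcal Q'$, and $\mathbb P'(J=T)\le\mathbb P(J=T)$ whenever $|T|=j$. Consequently,

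$$\mathbb E'|J|\ge j+1-\mathbb P'(|J|=j)\ge j+1-\mathbb P(|J|=j)=\mathbb E|J|.$$

Equality holds throughout. Thus the laws agree on sets of size $j$, and $|J|\le j+1$ under $\mathcal Q'$. For $|T|=j+1$, (7) now gives $\mathbb P'(J=T)\le\mathbb P(J=T)$. Both laws have total mass one, so they agree. □

### D.2 PROOF OF PROPOSITION 4

**The upper bound.** Put $t=q(S)$. Any law with slot marginals $q$ has $c(S)\le\min(1,nt)$, so

$$c(S)-c_{\rm strat}(S)\le\min(1,nt)-1+(1-t)^n\le(1-1/n)^n.$$

The last step holds because the middle expression is nondecreasing up to $t=1/n$ and nonincreasing afterward. Equation (1) transfers the bound to acceptance.

**Equality.** The case $n=1$ is trivial. For $n\ge2$, alternate $n$ light tokens of draft mass $1/n^2$ with $n-1$ heavy tokens of mass $1/n$, starting with a light token. Let $p$ be uniform on the light tokens. Stratified places them in different strata, so its acceptance is at most $1-(1-1/n)^n$. Every $\mathcal Q_k$ proposes exactly one uniform light token and has acceptance one.

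**Uniform drafts.** Let $n$ be even and $q$ uniform on $n+1$ tokens. In any order, the middle token has length $a=n/(2n+2)$ on each side of a stratum boundary. For the target concentrated on it, Stratified accepts with probability $2a-a^2$, and $\mathcal Q_n$ accepts with probability $2a$. □
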